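# Distributed Testing Against an Unknown Alternative: Cooperation and Synergy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the system of Escamilla, Wigger and Zaidi, a sensor broadcasts to two detectors, and the first detector can help the second. We ask what this help is worth when the alternative hypothesis says only that the detectors' observations are independent of the sensor's, and leaves their joint law unknown. Alphabets are finite and the null hypothesis is memoryless.

With a lossless sensor link and zero-rate cooperation, the optimal Type-II error exponent is, for every null pmf, the union information of Bertschinger et al. and Griffith and Koch. All four terms of their partial information decomposition thus become differences of optimal exponents. The gain from one cooperation bit is the unique information, and the remaining gap to a centralized detector is the synergy. We extend the formula, with a strong converse, to every sensor rate and any number of interacting detectors.

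We then consider two detectors, a lossless sensor link, and one-way cooperation at rate $R>0$. We find the exact exponent when, under the null, the detectors' observations are conditionally independent given the sensor's. For every strictly positive pmf, we find the gain over zero rate within a source-dependent factor. Under a regularity condition met by almost every pmf, this gain is of order $\sqrt R$, of order $R\log(1/R)$, or $O(R)$ as $R\to0$, according to a bipartite graph attached to the source.

## I. Introduction

Hypothesis testing under communication constraints goes back to Ahlswede and Csiszár [1], who solved testing against independence with one sensor and one detector. Han [2] gave a scheme for general hypotheses. Shalaby and Papamarcou [3] proved it optimal at zero rate for alternatives of full support. Recently, Wu and Watanabe [4] proved it optimal for testing against dependence, where the observations are independent under the null hypothesis.

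The work closest to this paper is that of Escamilla, Wigger and Zaidi [5], [6]. A Sensor observes $X^n$ and broadcasts a message to two detectors, which observe $Y_1^n$ and $Y_2^n$. Detector 1 then sends a message to Detector 2. In [5, Theorem 7], $Y_1$ and $Y_2$ are independent and the alternative is $P_XP_{Y_1}P_{Y_2}$. One cooperation bit then makes the exponents add up, so that with a lossless sensor link Detector 2 attains $I(X;Y_1)+I(X;Y_2)$.

This conclusion relies on knowing how the detectors' observations are related to each other when they are unrelated to the Sensor's. Yet in that event they might come from a common interferer, or from a forger. *How much of the cooperation gain survives if their joint law under the alternative is unknown?*

For a single centralized detector, this ignorance leaves the Stein exponent unchanged [7]. For cooperating detectors, we show that the sum above is replaced by

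$$
I_\cup(X;Y_1,Y_2)=\min_{\tilde P:\ \tilde P_{XY_1}=P_{XY_1},\ \tilde P_{XY_2}=P_{XY_2}} I_{\tilde P}(X;Y_1Y_2).
$$

This formula holds for every null pmf, whether or not $Y_1$ and $Y_2$ are independent.

The quantity $I_\cup$ is known from another field. Bertschinger et al. [8] and Griffith and Koch [9] used it to split $I(X;Y_1Y_2)$ into shared, unique and synergistic parts, following a proposal of Williams and Beer [10]. The decision-theoretic argument in [8] characterizes when unique information vanishes. Its value is known to bound the one-way secret key rate from above [11]. Tian and Shamai [12] showed that the synergy equals the cooperative gain of certain broadcast channels, and is a lower bound on that gain in general.

To our knowledge, no earlier communication problem with a fully known null pmf yields all four terms exactly for every source. Here the minimization over $\tilde P$ is a consequence of the communication constraint.

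It follows that synergy can be exploited only with a positive cooperation rate. We determine how quickly it becomes available. The first bits can be disproportionately valuable: when the detectors observe a uniform bit through two independent copies of a binary symmetric channel, and the sensor link is lossless, cooperation at rate $R$ raises the exponent from the capacity $\mathsf C$ to $\mathsf C+\sqrt{\mathsf VR/2}+o(\sqrt R)$. Here $\mathsf V$ is the channel dispersion.

On the technical side, our scheme is that of [2], [5], analyzed so that one codebook works against every alternative. The zero-rate converse follows the reverse hypercontractivity method of Liu, van Handel and Verdú [14]. It requires an inequality for couplings, of the general kind studied in [15]. This inequality tensorizes because the rate–exponent curve has slope at most one. The positive-rate converse combines a sequential coupling in the spirit of Marton [17] with Kaspi's choice of auxiliary variable [18]. Its conditionally independent case is a composite counterpart of [4], where conditional versions are also studied.

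### A. Paper Organization

Section II defines the model and the union information. Section III treats zero-rate cooperation, and Section IV treats positive cooperation rates. Section V concludes. The longer proofs are in the appendices.

### B. Notation

All alphabets, including auxiliary ones, are finite. Logarithms are natural unless bits are specified. We write $A-B-C$ for a Markov chain, $P^n$ for a product pmf, and $\mu\Gamma$ for the output pmf of channel $\Gamma$ with input pmf $\mu$. With $K$ detectors, $\mathbf Y=(Y_1,\dots,Y_K)$ takes values in $\mathcal Y=\prod_k\mathcal Y_k$, and $\Gamma_k=P_{Y_k|X}$. Without loss of generality, $P_X>0$.

## II. Formal Problem Statement

The Sensor observes $X^n$ and Detector $k$ observes $Y_k^n$. The hypotheses are

$$
\mathcal H=0:\ (X^n,\mathbf Y^n)\sim P_{X\mathbf Y}^n,\qquad\qquad
\mathcal H=1:\ (X^n,\mathbf Y^n)\sim P_X^n\times Q_n,
$$

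where $P_{X\mathbf Y}$ is known and $Q_n$ is an unknown pmf on $\mathcal Y^n$.

In the basic system $K=2$. The Sensor broadcasts $M_1=\phi_1(X^n)$, which takes at most $\mathsf W_1$ values. Detector 1 sends $M_2=\phi_2(M_1,Y_1^n)$, which takes at most $\mathsf W_2$ values. Detector 2 decides $\hat{\mathcal H}=\psi(M_1,M_2,Y_2^n)$. Let

$$
\alpha_n=\Pr\{\hat{\mathcal H}=1\mid\mathcal H=0\},\qquad
\beta_n=\max_{Q_n}\Pr\{\hat{\mathcal H}=0\mid\mathcal H=1\}.
$$

**Definition 1 (Optimal Exponent).** The exponent $\theta(R_1,R_2)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over all sequences of schemes with $\alpha_n\to0$ and $\limsup_n\frac1n\log\mathsf W_i\le R_i$ for $i=1,2$.

**Definition 2 (Interactive Cooperation).** The exponent $\theta^{(K)}(R_1,R_2)$ is defined in the same way for $K$ detectors that, after receiving $M_1$, run a deterministic protocol on a common blackboard. The number of rounds is arbitrary, there are at most $\mathsf W_2$ transcripts for each value of $M_1$, and Detector $K$ decides.

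In both models, for each value of $M_1$, the set of $\mathbf y^n$ leading to $\hat{\mathcal H}=0$ is a disjoint union of at most $\mathsf W_2$ product sets $A_1\times\dots\times A_K$, one per transcript.

**Remark 1.** Our schemes work against every $Q_n$, whereas our converses use only i.i.d. laws $Q_n=Q^n$. All results therefore also hold if the alternative is known to be i.i.d.

### A. Union Information

Given random variables $(S,\mathbf Y)$, call $\tilde P_{S\mathbf Y}$ a *coupling* if $\tilde P_{SY_k}=P_{SY_k}$ for all $k$. The *union information* $I_\cup(S;\mathbf Y)$ is the minimum of $I_{\tilde P}(S;\mathbf Y)$ over couplings. For $K=2$, the unique, shared and synergistic informations of [8] are

$$
\begin{aligned}
UI(S;Y_1\setminus Y_2)&=I_\cup(S;\mathbf Y)-I(S;Y_2)=\min_{\tilde P}I_{\tilde P}(S;Y_1|Y_2),\\
SI(S;\mathbf Y)&=I(S;Y_1)+I(S;Y_2)-I_\cup(S;\mathbf Y),\\
CI(S;\mathbf Y)&=I(S;Y_1Y_2)-I_\cup(S;\mathbf Y),
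\end{aligned}
$$

and symmetrically for $UI(S;Y_2\setminus Y_1)$.

For a pmf $Q$ on $\mathcal Y$, let $\Phi_Q(\mu_1,\dots,\mu_K)$ be the minimum of $D(\pi\|Q)$ over pmfs $\pi$ with marginals $\mu_1,\dots,\mu_K$. A real function of the form $g(s,\mathbf y)=\sum_kf_k(s,y_k)$ is *additive*. It is a *score for $S$* if moreover

$$
\sum_sP_S(s)\,e^{g(s,\mathbf y)}\le1\qquad\text{for all }\mathbf y\in\mathcal Y. \tag{1}
$$

An additive function has the same mean under every coupling. The second equality below is a form of the conic duality used in [13].

**Lemma 1.** We have

$$
I_\cup(S;\mathbf Y)=\min_Q\ \mathbb E\,\Phi_Q(P_{Y_1|S},\dots,P_{Y_K|S})=\sup_{g\text{ a score}}\mathbb E\,g(S,\mathbf Y). \tag{2}
$$

*Proof:* The first equality follows from $I_{\tilde P}(S;\mathbf Y)=\min_QD(\tilde P\|P_SQ)$.

For the second, the Donsker–Varadhan formula shows that $I_{\tilde P}(S;\mathbf Y)$ is the supremum of $\mathbb E_{\tilde P}\,g$ over the convex set of all functions satisfying (1). Couplings form a compact convex set, so the minimum and supremum can be exchanged. By linear programming duality, $\min_{\tilde P}\mathbb E_{\tilde P}\,g$ is the largest mean of an additive function lying below $g$. Such a function again satisfies (1). ∎

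Under time sharing between choices of $S$, with the time-sharing variable included in $S$, the term $\mathbb E\Phi_Q$ is affine. Hence $I_\cup$ is concave under time sharing.

## III. Results for Zero-Rate Cooperation

### A. The Optimal Exponent

Let $d=\sum_k(|\mathcal Y_k|-1)$, and define

$$
J(R)=\sup\{I_\cup(U;\mathbf Y):\ U-X-\mathbf Y,\ \ I(U;X)\le R\}.
$$

**Theorem 2 (Zero-Rate Cooperation).** For every $K\ge1$, every pmf $P_{X\mathbf Y}$, and all $R_1,R_2\ge0$,

$$
J(R_1)\ \le\ \theta^{(K)}(R_1,R_2)\ \le\ J(R_1)+2\sqrt{KdR_2}. \tag{3}
$$

In particular, $\theta^{(K)}(R_1,0)=J(R_1)$. For $K=2$, the same statements hold for $\theta$.

The lower bound needs only one bit from each of Detectors $1,\dots,K-1$. The upper bound holds even if $\alpha_n\to0$ is relaxed to $\limsup_n\alpha_n<1$.

*Proof:* Achievability is Proposition 4 below with constant $V$. The converse is proved in Appendix B. ∎

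### B. Benefits of Cooperation

Let $K=2$ and $R_1\ge H(X)$. Attaching $P_{U|X}$ to an optimal coupling for $X$ shows that $I_\cup(U;\mathbf Y)\le I_\cup(X;\mathbf Y)$. Hence $J(R_1)=I_\cup(X;\mathbf Y)$.

Let $\theta_k$ be the optimal exponent of Detector $k$ without cooperation, and $\theta_{\rm c}$ that of one detector observing both $Y_1^n$ and $Y_2^n$. Theorem 2 with a single detector gives $\theta_k=I(X;Y_k)$ and $\theta_{\rm c}=I(X;Y_1Y_2)$.

**Corollary 3 (The Decomposition as Error Exponents).** For every pmf and $R_1\ge H(X)$, the exponent $\theta=\theta(R_1,0)$ satisfies

$$
\begin{aligned}
\theta-\theta_2&=UI(X;Y_1\setminus Y_2),&\qquad \theta_1+\theta_2-\theta&=SI(X;\mathbf Y),\\
\theta-\theta_1&=UI(X;Y_2\setminus Y_1),&\qquad \theta_{\rm c}-\theta&=CI(X;\mathbf Y).
\end{aligned}
$$

So the exponents add up exactly when the shared information is zero. Zero-rate cooperation is useless to Detector 2 exactly when some coupling satisfies $X-Y_2-Y_1$, that is, when $\Gamma_1$ is a stochastically degraded version of $\Gamma_2$.

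**Example 1.** Let $Y_1,Y_2$ be independent uniform bits, and let $X$ be their logical AND. Each detector alone attains $0.311$ bits, and a centralized detector attains $0.811$ bits. Against the known product alternative, one cooperation bit raises the exponent to $0.623$ bits [5, Theorem 7]. Against an unknown alternative the exponent stays at $0.311$ bits, because $\Gamma_1=\Gamma_2$.

## IV. Results for Positive Cooperation Rates

### A. A Scheme for All Alternatives

**Proposition 4.** Suppose that $U-X-\mathbf Y$ and $V-(U,Y_1)-(X,Y_2,\dots,Y_K)$, with $I(U;X)\le R_1$ and $I(V;Y_1|U)\le R_2$. Then, in both models, the optimal exponent is at least

$$
I_\cup(UV;\mathbf Y)-I(V;Y_1|U).
$$

*Proof:* See Appendix A. ∎

### B. The Optimal Exponent with a Lossless Sensor Link

For the rest of this section, consider the basic two-detector system with $R_1\ge H(X)$. Abbreviate $I_\cup=I_\cup(X;\mathbf Y)$, and define

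$$
\Theta(R)=I(X;Y_1)+\sup\{UI(XV;Y_2\setminus Y_1):\ V-(X,Y_1)-Y_2,\ \ I(V;Y_1|X)\le R\}.
$$

Equivalently, $\Theta(R)$ is the supremum of $I_\cup(XV;\mathbf Y)-I(V;Y_1|X)$ over the same $V$. This function is nondecreasing and concave. It rises from $\Theta(0)=I_\cup$ to $\Theta(H(Y_1|X))=I(X;Y_1Y_2)$.

Let $s\ge0$ be the smallest constant such that $I(V;Y_2|X)\le s\,I(V;Y_1|X)$ whenever $V-(X,Y_1)-Y_2$. For each $x$, the channel from $Y_1$ to $Y_2$ is a degraded erasure channel, which gives

$$
s\le1-\min_x\sum_{y_2}\min_{y_1}P(y_2|x,y_1).
$$

Thus $s<1$ for every strictly positive pmf, and $s=0$ if $Y_1-X-Y_2$.

**Theorem 5 (Positive Cooperation Rates).** Let $R_1\ge H(X)$. If $s<1$, then

$$
\Theta(R_2)\le\theta(R_1,R_2)\le\Theta\Big(\frac{R_2}{1-s}\Big).
$$

In particular, if $Y_1-X-Y_2$ under $\mathcal H=0$, then $\theta(R_1,R_2)=\Theta(R_2)$ for every $R_2\ge0$.

*Proof:* Achievability is Proposition 4 with $U=X$. The converse is proved in Appendix C. ∎

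By concavity, the two bounds on the gain $\theta(R_1,R_2)-I_\cup$ differ by a factor of at most $1/(1-s)$.

### C. Low Cooperation Rates

Assume now that $P_{XY_1Y_2}>0$. Scores for $X$ are uniformly bounded above, so those with nonnegative mean form a compact set. An optimal score $g^*$ therefore exists.

Let $\tilde P$ be an optimal coupling, with $\mathbf Y$-marginal $Q$. By Lemma 1, $D(\tilde P\|P_XQe^{g^*})=0$, and the second measure has mass at most one. Hence

$$
\tilde P(x,\mathbf y)=P_X(x)Q(\mathbf y)e^{g^*(x,\mathbf y)}, \tag{4}
$$

and $g^*$ satisfies (1) with equality on the support of $Q$.

**Definition 3 (Regular Sources).** The source is *regular* if $\tilde P$ and $g^*$ can be chosen so that (1) is strict outside the support of $Q$. This support, viewed as a bipartite graph between $\mathcal Y_1$ and $\mathcal Y_2$, is denoted $\mathcal G$.

The graph does not depend on the choice, since (4) holds for every optimal pair. It has no isolated vertices.

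We need two constants. For an additive function $g$, put

$$
\hat g(x,y_1)=\mathbb E[g(X,\mathbf Y)|X=x,Y_1=y_1]-\mathbb E[g(X,\mathbf Y)|X=x].
$$

A *random score* is a random additive function $G$ that takes finitely many values, is independent of $(X,\mathbf Y)$, and satisfies

$$
\sum_xP_X(x)\,\mathbb E\,e^{G(x,\mathbf y)}\le1\qquad\text{for all }\mathbf y. \tag{5}
$$

It is *optimal* if $\mathbb E\,G(X,\mathbf Y)=I_\cup$. Define

$$
\sigma^2(G)=\sum_{x,y_1}P_{XY_1}(x,y_1)\operatorname{Var}\hat G(x,y_1),\qquad
\sigma^2=\sup_{G\text{ optimal}}\sigma^2(G).
$$

For a regular source and a pmf $\mu$ on $\mathcal Y_1$, let $\Delta_x(\mu)$ be the least mass that a pmf with marginals $\mu$ and $\mu P_{Y_2|Y_1,X=x}$ can put outside $\mathcal G$. With $\mu_x=P_{Y_1|X=x}$, define

$$
\gamma=\max_x\ \sup_{\mu\ne\mu_x}\frac{\Delta_x(\mu)}{D(\mu\|\mu_x)}.
$$

**Theorem 6 (Low Cooperation Rates).** Let $P_{XY_1Y_2}>0$. Then $\sigma<\infty$ and, as $R\to0$,

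$$
\Theta(R)=I_\cup+\sigma\sqrt{2R}+o(\sqrt R). \tag{6}
$$

If the source is also regular, the following hold.

1. If $\mathcal G$ is disconnected, then $\sigma>0$.
2. If $\mathcal G$ is connected but not complete, then $0<\gamma<\infty$ and $\Theta(R)=I_\cup+\gamma R\log(1/R)+O(R)$.
3. If $\mathcal G$ is complete, then $\Theta(R)=I_\cup+O(R)$.

*Proof:* See Appendix D. ∎

By Theorem 5, these are expansions of the optimal exponent itself when $Y_1-X-Y_2$. For other positive pmfs, the gain has the same order as $\Theta(R)-I_\cup$.

**Remark 2 (Almost Every Source Is Regular).** For a proper convex function $F$ and almost every linear functional $\ell$, each minimizer $z$ of $F-\ell$ has $\ell$ in the relative interior of $\partial F(z)$ [19].

Apply this to the convex indicator of the set of additive $z$ with $\sum_xe^{z(x,\mathbf y)}\le1$ for all $\mathbf y$. This set does not depend on $P$, and $z=g+\log P_X$ identifies it with the scores. Take $\ell(z)=\mathbb E_P\,z$. The exceptional functionals form a cone, so for almost every pmf $P$ all active constraints can be given positive Lagrange multipliers. These multipliers form a pmf $Q$, and (4) is then a coupling as required by Definition 3.

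Case 1 is exceptional. For a component with vertex sets $A_1,A_2$, it forces $\Gamma_1(A_1|x)=\Gamma_2(A_2|x)$ for all $x$. It arises naturally for statistically identical detectors.

**Example 2.** Let $X$ be a uniform bit, observed through two independent binary symmetric channels with crossover probability $p\in(0,\frac12)$. Put $L=\log\frac{1-p}p$.

The coupling $Y_1=Y_2$ and the score $g^*=\frac12\sum_k\log(2\Gamma_k(y_k|x))$ both have value $\mathsf C=I(X;Y_1)$, so both are optimal. Off the diagonal, $e^{g^*}=1/\cosh(L/2)<1$. We are therefore in Case 1.

By (4) and the equality case of Jensen's inequality, an optimal random score equals $g^*$ on the diagonal. So $G=g^*+H_x(y_1-y_2)$ for random numbers $H_0,H_1$, and (5) reads $\mathbb Ee^{\pm H_X}\le\cosh(L/2)$. Since $\cosh\sqrt z$ is convex, $\mathbb EH_X^2\le L^2/4$. Equality holds for $H_x=\pm L/2$ with equal probabilities. Hence $\sigma^2=\mathsf V/4$, where $\mathsf V=p(1-p)L^2$, and

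$$
\theta(R_1,R)=\mathsf C+\sqrt{\mathsf VR/2}+o(\sqrt R).
$$

If the two crossover probabilities in $(0,\frac12)$ differ, the physically degraded coupling is optimal and has full support. The gain is then $O(R)$.

**Example 3.** Let $X$ be a uniform bit and let $Y_1-X-Y_2$ be binary. For $x=0,1$, let $\Gamma_1(1|x)=\frac16,\frac12$ and $\Gamma_2(1|x)=\frac12,\frac56$.

Consider the coupling that gives the pairs $00,01,11$ probabilities $(\frac12,\frac13,\frac16)$ when $x=0$, and $(\frac16,\frac13,\frac12)$ when $x=1$. Its information density extends additively to the pair $10$, where the left side of (1) equals $\frac34$. The coupling is thus optimal, and we are in Case 2.

Here $\Delta_x(\mu)=(\mu(1)-\Gamma_2(1|x))^+$. The ratio defining $\gamma$ is largest at $x=0$ and $\mu(1)=\frac56$, so

$$
\theta(R_1,R)=I_\cup+\frac{R\log(1/R)}{\log25}+O(R).
$$

## V. Summary and Conclusion

When the detectors' joint law under the alternative is unknown and the sensor link is lossless, one cooperation bit adds exactly the helper's unique information to the exponent. Shared information is counted only once. Synergy requires a positive cooperation rate, and for regular sources the support of an optimal coupling determines how fast it is gained.

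The zero-rate exponent was found for all pmfs, sensor rates and numbers of detectors. At positive cooperation rates, our characterization is exact for two conditionally independent detectors with one-way cooperation and a lossless sensor link. In the other positive-rate cases we have given bounds only.

## Appendix A: Proof of Proposition 4

Fix $\delta>0$ and a score $g$ for $(U,V)$, with mean $\bar g$. Draw $L_1=\lceil e^{n(I(U;X)+\delta)}\rceil$ codewords $u^n(m)$ independently from $P_U^n$. For each $m$, draw $L_2=\lceil e^{n(I(V;Y_1|U)+\delta)}\rceil$ codewords $v^n(j|m)$ independently from $P_{V|U}^n(\cdot|u^n(m))$. If $V$ is constant, take $L_2=1$.

*Sensor:* It sends the first $m$ for which $(u^n(m),x^n)$ is jointly typical, or $0$ if there is none.

*Detector 1:* It sends the first $j$ for which $(u^n(m),v^n(j|m),y_1^n)$ is jointly typical, or $0$ if there is none or $m=0$.

*Other detectors:* Detector $k$ checks whether $(u^n(m),v^n(j|m),y_k^n)$ is jointly typical. If $k<K$, it reports the result with one bit. Detector $K$ decides $0$ if and only if all searches and checks succeed.

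With the usual nested typicality tolerances, the covering and Markov lemmas [20] show that $\alpha_n$, averaged over the codebooks, tends to zero.

For small enough tolerances, joint typicality of $(u^n,x^n)$ implies $P_X^n(x^n)\le e^{-n(I(U;X)-\delta)}P_{X|U}^n(x^n|u^n)$. So for every codebook and every $m\ne0$,

$$
\Pr\{M_1=m\}\le e^{-n(I(U;X)-\delta)}. \tag{7}
$$

Because $g$ is additive, the $K$ separate typicality conditions together imply

$$
\sum_tg\big(u_t(m),v_t(j|m),\mathbf y_t\big)\ge n(\bar g-\delta). \tag{8}
$$

Fix any $\mathbf y^n$, and let $Z_m$ indicate that (8) holds for some $j$. Over the random codebooks, the $Z_m$ are independent. By (1) and Markov's inequality,

$$
\mathbb E\sum_mZ_m\le\nu:=L_1L_2e^{-n(\bar g-\delta)}.
$$

Hence $\mathbb E\exp(\sum_mZ_m)\le e^{2\nu}$. By a union bound, with probability at least $1-e^{-n}$,

$$
\sum_mZ_m\le2\nu+n(1+\log|\mathcal Y|)\qquad\text{for all }\mathbf y^n\text{ simultaneously}.
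$$

Choose codebooks with this property and with $\alpha_n\to0$. By (7), their exponent is at least

$$
\min\{\bar g-I(V;Y_1|U)-4\delta,\ \ I(U;X)-\delta\}.
$$

The first term is the smaller one, because $\bar g\le I(UV;\mathbf Y)\le I(U;X)+I(V;Y_1|U)$. Let $\delta\to0$ slowly with $n$, and take the supremum over $g$ using Lemma 1. ∎

## Appendix B: Converse to Theorem 2

We use the following case of reverse hypercontractivity [16]; see also [14]. Let $\rho=\rho_1\times\dots\times\rho_n$ be a product pmf, let $\tau\in(0,1)$, and let $N=\bigotimes_t[(1-\tau)\mathrm{Id}+\tau\mathbb E_{\rho_t}]$. Then for every set $A$,

$$
\exp\big(\mathbb E_\rho\log N1_A\big)\ge\rho(A)^{1/\tau}. \tag{9}
$$

*Step 1: A single-letter inequality.* Fix $\delta>0$. The function $J$ is concave and nondecreasing, and $0\le J(R)\le R$. It thus has a supporting line at $R_1$ with slope in $[0,1]$. Increasing a zero slope slightly, we obtain $\lambda\in(0,1]$ with

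$$
\sup_U\big[I_\cup(U;\mathbf Y)-\lambda I(U;X)\big]\le J(R_1)-\lambda R_1+\delta.
$$

Let $\mathcal Q$ be the compact convex set of pmfs on $\mathcal Y$ with all entries at least $(1-e^{-\delta})/|\mathcal Y|$. Restricting the minimum in (2) to $\mathcal Q$ increases it by at most $\delta$. Put

$$
\Psi_Q(\mu)=\Phi_Q(\mu\Gamma_1,\dots,\mu\Gamma_K)-\lambda D(\mu\|P_X).
$$

The quantity $\mathbb E\Psi_Q(P_{X|U})$ is continuous and convex in $Q\in\mathcal Q$, and affine under time sharing of $U$. By Fan's minimax theorem [21], some $Q\in\mathcal Q$ satisfies

$$
\sup_U\mathbb E\Psi_Q(P_{X|U})\le J(R_1)-\lambda R_1+2\delta.
$$

The left side is the upper concave envelope of the bounded function $\Psi_Q$, evaluated at the interior point $P_X$. A supporting hyperplane gives $c:\mathcal X\to\mathbb R$ with

$$
\Psi_Q(\mu)\le\mathbb E_\mu c\ \text{ for all }\mu,\qquad \mathbb E\,c(X)+\lambda R_1\le J(R_1)+2\delta. \tag{10}
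$$

*Step 2: Tensorization.* For a positive function $F$ on $\mathcal Y_k^n$, let

$$
T_kF(x^n)=\exp\mathbb E[\log F(Y_k^n)|X^n=x^n].
$$

Write $c_n(x^n)=\sum_tc(x_t)$. We claim that for all positive $F_1,\dots,F_K$,

$$
\mathbb E_{Q^n}\prod_kF_k(Y_k^n)\ \ge\ \Big\|e^{-c_n}\prod_kT_kF_k\Big\|_{L^{1/\lambda}(P_X^n)}. \tag{11}
$$

For $n=1$ and any $\mu$, the Donsker–Varadhan inequality and (10) give

$$
\begin{aligned}
\log\mathbb E_Q\prod_kF_k&\ge\mathbb E_\mu\sum_k\log T_kF_k-\Phi_Q(\mu\Gamma_1,\dots,\mu\Gamma_K)\\
&\ge\mathbb E_\mu\Big[\sum_k\log T_kF_k-c\Big]-\lambda D(\mu\|P_X).
\end{aligned}
$$

Maximizing over $\mu$ proves (11) in this case.

For $n>1$, let $F_{k,x}(y^{n-1})=\exp\sum_y\Gamma_k(y|x)\log F_k(y^{n-1},y)$. Then

$$
\mathbb E_{Q^n}\prod_kF_k\ \ge\ \mathbb E_{Q^{n-1}}\Big\|e^{-c(x)}\prod_kF_{k,x}\Big\|\ \ge\ \Big\|e^{-c(x)}\,\mathbb E_{Q^{n-1}}\prod_kF_{k,x}\Big\|,
$$

where the norms are in $L^{1/\lambda}(P_X)$ with respect to $x$. The first inequality is the case $n=1$, applied to the last letter. The second is Minkowski's inequality, valid because $\lambda\le1$. Applying the induction hypothesis for each $x$ gives (11).

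*Step 3: Product sets.* Fix $\tau\in(0,1)$ and let $\Lambda_kf(y)=(1-\tau)f(y)+\tau\sum_{y'}f(y')$. For a nonempty product set $A=\prod_kA_k$, take $F_k=\Lambda_k^{\otimes n}1_{A_k}>0$.

For every $x$, the matrix $\Lambda_k$ dominates $(1-\tau)\mathrm{Id}+\tau\mathbb E_{\Gamma_k(\cdot|x)}$ entrywise. So (9) gives

$$
T_kF_k(x^n)\ge\Gamma_k^n(A_k|x^n)^{1/\tau}\ge P^n_{\mathbf Y|X}(A|x^n)^{1/\tau}.
$$

Also, $\Lambda_k$ is $1+\tau(|\mathcal Y_k|-1)$ times a stochastic matrix. Let $Q_\tau$ be the output pmf when $Q$ is passed through the product of these $K$ channels. Then $\mathbb E_{Q^n}\prod_kF_k\le e^{n\tau d}Q_\tau^n(A)$, and (11) yields

$$
Q_\tau^n(A)\ge e^{-n\tau d}\,\big\|e^{-c_n}P^n_{\mathbf Y|X}(A|\cdot)^{K/\tau}\big\|_{L^{1/\lambda}(P_X^n)}. \tag{12}
$$

*Step 4: The error probability.* Suppose $\alpha_n\le1-\eta$ for some $\eta>0$. Let $C$ be the set of $x^n$ with

$$
\Pr\{\hat{\mathcal H}=0\mid X^n=x^n,\mathcal H=0\}\ge\eta/2\qquad\text{and}\qquad c_n(x^n)\le n(\mathbb Ec(X)+\delta).
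$$

For large $n$, $P_X^n(C)\ge\eta/4$.

Let $A_{m,j}$ be the disjoint product sets forming the acceptance region when $M_1=m$. Every $x^n\in C_m:=C\cap\phi_1^{-1}(m)$ satisfies $P^n_{\mathbf Y|X}(A_{m,j}|x^n)\ge\eta/(2\mathsf W_2)$ for some $j$. Partition $C_m$ into sets $C_{m,j}$ accordingly. Using the alternative $Q_\tau^n$ and (12),

$$
\beta_n\ge e^{-n(\tau d+\mathbb Ec(X)+\delta)}\Big(\frac{\eta}{2\mathsf W_2}\Big)^{K/\tau}\sum_mP_X^n(C_m)\sum_jP_X^n(C_{m,j})^\lambda.
$$

Since $\lambda\le1$, the double sum is at least

$$
\sum_mP_X^n(C_m)^{1+\lambda}\ge\mathsf W_1^{-\lambda}(\eta/4)^{1+\lambda}.
$$

By (10), the exponent is at most $J(R_1)+3\delta+\tau d+KR_2/\tau$.

If $KR_2<d$, letting $\delta\to0$ and optimizing over $\tau$ proves (3). Otherwise (3) follows from Stein's lemma, which bounds the exponent by $I(X;\mathbf Y)\le d$. ∎

## Appendix C: Converse to Theorem 5

Theorem 2 covers $R_2=0$, so let $R_2>0$. Fix a scheme and work under $\mathcal H=0$. Define

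$$
V_t=(t,M_2,X^{t-1},X_{t+1}^n,Y_1^{t-1},Y_{2,t+1}^n).
$$

Let $T$ be an independent uniform time index, and put $(X,Y_1,Y_2,V)=(X_T,Y_{1,T},Y_{2,T},V_T)$. The variable $V_t$ is a function of $(X_t,Y_{1,t})$ and of the letters at other times. Hence $V-(X,Y_1)-Y_2$. Moreover,

$$
\begin{aligned}
\log\mathsf W_2&\ge I(M_2;Y_1^n|X^nY_2^n)\\
&=\sum_t\big[H(Y_{1,t}|X_tY_{2,t})-H(Y_{1,t}|M_2X^nY_2^nY_1^{t-1})\big]\\
&\ge nI(V;Y_1|XY_2)\\
&=n\big[I(V;Y_1|X)-I(V;Y_2|X)\big]\ \ge\ n(1-s)I(V;Y_1|X).
\end{aligned} \tag{13}
$$

Let $\tilde P$ be an optimal coupling for $S=(X,V)$, and let $Q=\tilde P_{Y_1Y_2}$. We construct a substitute $\tilde Y_2^n$ for $Y_2^n$, backwards in time. Starting from $(X^n,Y_1^n,M_2)$, draw for $t=n,\dots,1$

$$
\tilde Y_{2,t}\sim\tilde P_{Y_2|XVY_1}(\cdot\,|X_t,\tilde V_t,Y_{1,t}),
$$

where $\tilde V_t$ is $V_t$ with $\tilde Y_{2,t+1}^n$ in place of $Y_{2,t+1}^n$. We claim that for $t=n,\dots,0$,

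$$
(X^n,M_2,Y_1^t,\tilde Y_{2,t+1}^n)\ \text{ has the same law as }\ (X^n,M_2,Y_1^t,Y_{2,t+1}^n). \tag{14}
$$

This is trivial for $t=n$. If it holds at $t$, then $(X_t,\tilde V_t,Y_{1,t},\tilde Y_{2,t})$ has law $\tilde P(\cdot|T=t)$, because $\tilde P_{XVY_1}=P_{XVY_1}$. Dropping $Y_{1,t}$ and using $\tilde P_{XVY_2}=P_{XVY_2}$ gives (14) at $t-1$.

The decision is a function of $(X^n,M_2,Y_2^n)$. So by (14) at $t=0$, the system decides $0$ with probability $1-\alpha_n$ when it is fed $(X^n,Y_1^n,\tilde Y_2^n)$. Since $Q_{Y_1}=P_{Y_1}$, data processing gives

$$
\begin{aligned}
(1-\alpha_n)\log\frac1{\beta_n}-\log2&\le D\big(P_{X^nY_1^n\tilde Y_2^n}\,\big\|\,P_X^nQ^n\big)\\
&=nI(X;Y_1)+\sum_t\mathbb E\log\frac{\tilde P(\tilde Y_{2,t}|X_t,\tilde V_t,Y_{1,t})}{Q(\tilde Y_{2,t}|Y_{1,t})}\\
&=n\big[I(X;Y_1)+UI(XV;Y_2\setminus Y_1)\big].
\end{aligned}
$$

By (13), the last line is at most $n\,\Theta\big(\frac{\log\mathsf W_2}{n(1-s)}\big)$. The concave function $\Theta$ is continuous on $(0,\infty)$, so letting $n\to\infty$ completes the proof. ∎

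## Appendix D: Proof of Theorem 6

Let $\tilde P$, $Q$ and $g^*$ be as in (4), chosen as in Definition 3 when the source is regular. Put $b^*(x)=D(\tilde P_{\mathbf Y|X=x}\|Q)$, so that $\mathbb Eb^*(X)=I_\cup$. Constants $C$ depend only on the source.

### A. Lower Bound in (6)

Let an optimal random score $G$ equal $g_v$ with probability $q_v$. Put $a_v=\hat g_v-\mathbb E\hat G$. For small $\epsilon>0$, define

$$
P(v|x,y_1)=q_v\big(1+\epsilon a_v(x,y_1)\big).
$$

This is a channel, because $\sum_vq_va_v=0$. Since $\mathbb E[a_v(X,Y_1)|X]=0$, the variable $V$ is independent of $X$. By (5), $g_v(x,\mathbf y)$ is therefore a score for $(X,V)$. Direct calculation gives

$$
\mathbb E\,g_V(X,\mathbf Y)=I_\cup+\epsilon\sigma^2(G),\qquad I(V;Y_1|X)=\tfrac12\epsilon^2\sigma^2(G)+O(\epsilon^3).
$$

By Lemma 1, $\Theta(R)\ge I_\cup+\sigma(G)\sqrt{2R}-O(R)$ for each fixed $G$. Taking the supremum over $G$ proves the lower bound. Proposition 4 and (3) then show that $\sigma<\infty$.

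### B. Upper Bound in (6)

For small $R$, choose $V$ with $V-(X,Y_1)-Y_2$ and $I(V;Y_1|X)\le R$, and a score $g_v=f_1+f_2$ for $(X,V)$ with mean at least $\Theta(R)-R$. Replace each $e^{f_k(x,v,y)}$ by

$$
\frac{e^{f_k(x,v,y)}+R\sum_{y'}e^{f_k(x,v,y')}}{1+R|\mathcal Y_k|}.
$$

This averages the constraints (1), so the result is again a score. Its mean is at least $\Theta(R)-O(R)$. The oscillation of each $g_v(x,\cdot)$ is now at most $B=2\log(1+1/R)$.

Define a random score $G_R$ by drawing $V_x\sim P_{V|X=x}$ for each $x$ and setting $G_R(x,\cdot)=g_{V_x}(x,\cdot)$. Put

$$
b(x)=\sum_{\mathbf y}P(\mathbf y|x)G_R(x,\mathbf y),\qquad\zeta=I_\cup-\mathbb E\,b(X).
$$

The function $a(x,v,y_1)=\hat g_v(x,y_1)-\mathbb E\hat G_R(x,y_1)$ is bounded by $2B$ in absolute value. Under $P_{XY_1}P_{V|X}$ it has mean zero and variance $\sigma^2(G_R)$. Under $P_{XVY_1}$ its mean is $\mathbb Eg_V(X,\mathbf Y)-\mathbb Eb(X)$. The divergence of the latter law from the former is at most $R$.

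The Donsker–Varadhan inequality and the bound $e^z\le1+z+z^2e^{|z|}/2$ now give, for every $\epsilon>0$,

$$
0\le\Theta(R)-I_\cup\le-\zeta+\frac R\epsilon+\frac\epsilon2e^{2\epsilon B}\sigma^2(G_R)+O(R). \tag{15}
$$

Taking $\epsilon=\sqrt R$ shows that $\zeta\le CB^2\sqrt R$.

We next prove that $\limsup_{R\to0}\sigma^2(G_R)\le\sigma^2$. By additivity, $b(x)$ is also the mean of $G_R(x,\cdot)$ under $\tilde P_{\mathbf Y|X=x}$. Hence

$$
b(x)\le b^*(x)+\log\sum_{\mathbf y}Q(\mathbf y)e^{G_R(x,\mathbf y)}.
$$

So $\xi=b(X)-b^*(X)$ satisfies $\mathbb Ee^\xi\le1$ and $\mathbb E\xi=-\zeta$, and therefore

$$
0\le\mathbb E[e^\xi-1-\xi]\le\zeta.
$$

It follows that $\xi\to0$ in probability and that $\Pr\{\xi<-2\}\le\zeta$.

Let $M=\max_{\mathbf y}G_R(X,\mathbf y)$. By (5), $\mathbb Ee^M\le|\mathcal Y|$. Since $P>0$, the oscillation of $G_R(X,\cdot)$ is at most $C(M-b(X))$. Thus

$$
\max_{\mathbf y}|G_R(X,\mathbf y)|\le C(1+M^+)\qquad\text{on }\{\xi\ge-2\}. \tag{16}
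$$

On the complementary event, $|\hat G_R|\le B$, and $B^2\zeta\to0$. Therefore, along any sequence $R\to0$, the laws of $G_R$ are tight and the squares $\hat G_R(x,y_1)^2$ are uniformly integrable.

Choose a sequence along which $\sigma^2(G_R)$ tends to its upper limit and $G_R$ converges in law to some $G_0$. Then $\sigma^2(G_0)$ equals that upper limit. The random function $G_0$ is additive, and it satisfies (5) by Fatou's lemma. Its variable $\xi$ vanishes almost surely. So $G_0$ is square integrable, by the argument for (16), and has mean $I_\cup$.

By Jensen's inequality, the conditional expectations of $G_0$ given finite partitions of its range are optimal random scores. They converge to $G_0$ in $L^2$ as the partitions are refined. Hence $\sigma^2(G_0)\le\sigma^2$.

Finally, put $\epsilon=t\sqrt R$ in (15) and use $\zeta\ge0$:

$$
\limsup_{R\to0}\frac{\Theta(R)-I_\cup}{\sqrt R}\le\inf_{t>0}\Big(\frac1t+\frac{t\sigma^2}2\Big)=\sigma\sqrt2.
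$$

### C. Disconnected Graphs

Let a component of $\mathcal G$ have vertex sets $A_1\subset\mathcal Y_1$ and $A_2\subset\mathcal Y_2$. Both are nonempty proper subsets. The additive function $h=1_{A_1}(y_1)-1_{A_2}(y_2)$ vanishes on $\mathcal G$.

By regularity, $G=g^*\pm\eta h$, with a uniformly random sign, is an optimal random score for small $\eta>0$. Since $P>0$, the mean $\mathbb E[h|X=x,Y_1=y_1]$ is positive for $y_1\in A_1$ and negative otherwise. Thus $\hat h\ne0$ and $\sigma^2(G)>0$. This proves Case 1.

### D. Connected Graphs

We show that $\gamma<\infty$ and

$$
\Theta(R)=I_\cup+\gamma R\log(1/R)+O(R).
$$

Cases 2 and 3 follow. Indeed, $\gamma=0$ if $\mathcal G$ is complete. If instead $(y_1,y_2)\notin\mathcal G$, the point mass $\mu$ at $y_1$ has $\Delta_x(\mu)\ge P(y_2|x,y_1)>0$.

*Upper bound.* Any two signed measures of total mass zero on $\mathcal Y_1$ and $\mathcal Y_2$ are the marginals of a signed measure on a spanning tree of $\mathcal G$, which depends linearly on them. By (4), $\tilde P_{\mathbf Y|X=x}$ is positive on all of $\mathcal G$.

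So for $\mu$ in a fixed small neighborhood of $\mu_x$, there is a pmf $\pi_\mu$ on $\mathcal G$ with marginals $\mu$ and $\mu P_{Y_2|Y_1,X=x}$. It is affine in $\mu$ and equals $\tilde P_{\mathbf Y|X=x}$ at $\mu_x$. Hence the continuous function $\Delta_x$ vanishes near $\mu_x$, and $\gamma$ is finite and attained. By Taylor's theorem and Pinsker's inequality,

$$
D(\pi_\mu\|Q)\le b^*(x)+\ell_x(\mu-\mu_x)+CD(\mu\|\mu_x)
$$

in this neighborhood, for a linear functional $\ell_x$.

For $R\le\frac12$, let $Q_R(\mathbf y)=(1-R)Q(\mathbf y)+R/|\mathcal Y|$. Outside the neighborhood, $D(\mu\|\mu_x)$ is bounded away from zero, and a pmf $\pi$ attaining $\Delta_x(\mu)$ satisfies $D(\pi\|Q_R)\le\Delta_x(\mu)\log(1/R)+C$. Combining the two cases gives, for all $\mu$,

$$
\Phi_{Q_R}(\mu,\mu P_{Y_2|Y_1,X=x})\le b^*(x)+\ell_x(\mu-\mu_x)+\Big(\gamma\log\frac1R+C\Big)D(\mu\|\mu_x)-\log(1-R).
$$

Set $\mu=P_{Y_1|X=x,V=v}$ and average over $(X,V)$. The linear term vanishes, and the divergence averages to $I(V;Y_1|X)\le R$. Lemma 1 gives the upper bound.

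*Lower bound.* We may assume $\gamma>0$. Let $(x_0,\mu)$ attain $\gamma$. For small $p>0$, define a binary $V$ by

$$
P(V=1|x,y_1)=p\,1\{x=x_0\}\,\mu(y_1)/\mu_{x_0}(y_1).
$$

Its rate is

$$
R=I(V;Y_1|X)=pP_X(x_0)D(\mu\|\mu_{x_0})+O(p^2),
$$

and every sufficiently small $R>0$ arises in this way.

By linear programming duality, there is an additive function $h(\mathbf y)\le1\{\mathbf y\notin\mathcal G\}$ with $\mathbb E[h(\mathbf Y)|V=1]=\Delta_{x_0}(\mu)$. For $\eta\in(0,1)$, set

$$
g_0=g^*,\qquad g_1=g^*+h\log(1/p)+\log\eta.
$$

For each $x$, the average $\sum_vP(v|x)e^{g_v}$ is at most $e^{g^*}$ on $\mathcal G$, and at most $(1+\eta)e^{g^*}$ outside $\mathcal G$. By regularity, $(g_v)$ is thus a score for $(X,V)$ for some small $\eta$ that does not depend on $p$. Its mean is

$$
I_\cup+pP_X(x_0)\big[\Delta_{x_0}(\mu)\log(1/p)+\log\eta\big]=I_\cup+\gamma R\log(1/R)+O(R).
$$

Subtracting $I(V;Y_1|X)=R$ and applying Lemma 1 completes the proof. ∎
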